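# The Exact Efficiency–Reward Frontier of Markovian Processing Networks with Dynamic Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markovian processing network whose operator controls arrival and service rates. Let $q^\star(\varepsilon)$ be the least long-run holding cost among policies whose reward is within $\varepsilon$ of the fluid bound. Qu and Varma studied the order of $q^\star$ for one queue. We find its leading term for networks with any number of bottlenecks, assuming that the network can be steered in every direction and filled from empty.

If the fluid value function leaves its tangent at order $\alpha\ge1$, and the optimal fluid plans share one nondegenerate covariance, then $q^\star\sim\kappa\varepsilon^{-1/\alpha}$. Here $\kappa$ is the value of a variational problem on the workload cone. If the function is locally affine and a crossing condition holds, then $q^\star=(\kappa_0+o(1))\log(1/\varepsilon)$, where $\kappa_0$ solves a finite-dimensional convex program. For semialgebraic data, the function always has one of these two shapes.

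When $\alpha=2$ and curvature is proportional to inverse covariance, $\kappa$ is given by a Schrödinger eigenvalue. The scaled workload of every asymptotically optimal policy then converges to the squared ground state. We evaluate both constants for a symmetric $n\times n$ switch, the first up to a relative error $O(n^{-1/2})$.

## 1 Introduction

Classical heavy-traffic theory takes demand as given and lets utilization approach one. For a single server it yields Kingman's formula [18], and for a network it yields a control problem for a Brownian workload [13, 14]. An operator who sets prices, such as a ride-hailing platform or a cloud provider, faces a different problem. Utilization is now a decision, and the question is how much congestion must be accepted in order to earn nearly the best possible reward.

Qu and Varma [23] pose this question for an $M_q/M/1$ queue. They minimize the mean queue length subject to a regret of at most $\varepsilon$ against the fluid bound. Three scales appear: $1/\varepsilon$ in a small market, $1/\sqrt\varepsilon$ for concave-like rewards, and $\log(1/\varepsilon)$ otherwise. They present the single queue as a first step towards a heavy-traffic theory of larger systems with dynamic arrivals.

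This paper develops that theory for Markovian networks. In a network, several resources can be bottlenecks at once, prices interact with scheduling, and there is no birth–death formula to work with. For example, an $n\times n$ switch that prices each input–output pair has a workload of dimension $2n-1$. We determine the leading term of the frontier over all history-dependent policies, with no resource pooling condition.

### 1.1 Overview of Main Results and Contributions

Let $\Phi(z)$ be the best fluid reward when the queues are made to drift at velocity $z$. The shape of $\Phi$ at the origin decides the regime. Throughout, the network must be steerable in every direction and fillable from empty (Assumptions 1 and 2).

| Shape of $\Phi$ at $0$ | One queue [23] | Networks (this paper) | Further hypothesis |
|---|---|---|---|
| Kink ($\alpha=1$) | $\Omega(1/\varepsilon)$ | $(\kappa+o(1))/\varepsilon$ | Assumption 3 |
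| Quadratic ($\alpha=2$) | $\Theta(1/\sqrt\varepsilon)$ | $(\kappa+o(1))/\sqrt\varepsilon$ | Assumption 3 |
| Any order $\alpha\ge1$ | not treated | $(\kappa+o(1))\varepsilon^{-1/\alpha}$ | Assumption 3 |
| Flat | $\Theta(\log\frac1\varepsilon)$ | $(\kappa_0+o(1))\log\frac1\varepsilon$ | Assumption 4 |

Assumption 3 asks for a unique nondegenerate covariance, and Assumption 4 is the crossing condition. For semialgebraic or globally subanalytic data, the shapes in the table are exhaustive (Proposition 2).

In the curved case (Theorem 1), the network enters the limit only through its curvature, covariance and holding costs. In the balanced quadratic case (Theorem 2), we also obtain the limit law of the workload and state-space collapse for every asymptotically optimal policy. The flat case (Theorem 3) is not Brownian: its constant depends on exponential moments of the jumps.

Two devices from [23] guide the proof of Theorem 1. Their good policy comes from a well-shaped stationary distribution, and they read regret as a divergence between that distribution and its shift. In a network, we optimize over pairs consisting of a distribution and a probability flux. Stationarity is linear in the pair and regret is convex. A nearly optimal pair can therefore be truncated, smoothed and mixed with a pair that repels the queues from zero, all at little cost. The resulting policy meets the boundary so rarely that any reasonable action there will do.

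## 2 Literature Review

**Reward–Delay Trade-Offs in Networks.** Berry and Gallager [7] proved a square-root lower bound for the power–delay trade-off of one link. Neely [21, 22] obtained logarithmic trade-offs, and square-root trade-offs up to a logarithmic factor, in multi-queue systems. For general networks, Huang and Neely [16] achieve backlog $O(\log^2(1/\varepsilon))$ with a locally polyhedral dual and $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ with a locally smooth one. These results concern orders of growth.

**Dynamic Pricing for Queues.** Kim and Randhawa [17] identify the $n^{1/3}$ revenue loss of a large single-server system and an associated drift control problem. Varma et al. [24] prove the same order in two-sided networks, with a lower bound for a class of pricing policies. Balseiro, Ma and Zhang [5] relate exponents to curvature in a loss system. Ata and Barjesteh [2] solve a one-dimensional Brownian pricing problem. For several dimensions, Ata and Li [4] and Ata et al. [3] derive approximating control problems and treat them numerically.

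**Heavy Traffic in Controlled Networks.** The reduction to workload is due to Harrison and Van Mieghem [14]. With exogenous arrivals, Budhiraja and Ghosh [10] prove convergence of discounted values. Budhiraja, Conroy and Johnson [9] prove an ergodic lower bound for resource-sharing networks, which is attained under further conditions. Our case $\alpha=1$ is the analogue of that setting.

**Borrowed Ideas.** Describing a controlled process by its stationary measures is classical [19]. So are state-constrained ergodic control [20] and its link with Schrödinger eigenvalues [15]. Our policy in the flat case is a smoothed relative of the Scaled MaxWeight policy of Banerjee, Kanoria and Qian [6], who found the optimal exponent for demand dropping in closed networks.

## 3 Notation

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $S:S'=\operatorname{tr}(SS')$. For a measure $J$, we write $|J|$ for its variation, $\|J\|$ for its total variation, and $G_\#J$ for its image under a map $G$. Constants $C$ may change from line to line but never depend on $\varepsilon$. The first zero of the Airy function is $-\mathfrak a$, where $\mathfrak a\approx2.338$.

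## 4 Model Description

There are $d$ queues, with lengths $q\in\mathbb Z_+^d$, and $m$ activities. A completion of activity $k$ adds $\xi_k\in\mathbb Z^d$ to $q$. Arrivals, services, transfers and matches are all activities. Let $\Xi$ have columns $\xi_k$, and let $D=\max_k|\xi_k|_\infty$.

An *action* is a vector $a$ of completion rates from a compact convex set $A\subset\mathbb R_+^m$. It earns reward at rate $F(a)$, where $F$ is bounded, concave and upper semicontinuous. It is *feasible* at $q$ if $a_k=0$ whenever $q+\xi_k\notin\mathbb Z_+^d$. Its generator is
$$\mathcal L_a\phi(q)=\sum_ka_k\big(\phi(q+\xi_k)-\phi(q)\big).$$
A *policy* chooses a feasible action $a(s)$ at each time $s$, based on the past. The network starts empty.

Non-concave rewards are covered if the operator may randomize at the ticks of a uniformizing clock. This replaces the action set by its convex hull and the reward by its concave envelope. A mixture is feasible exactly when its components are.

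The fluid value function and the fluid bound are
$$\Phi(z)=\max\{F(a):a\in A,\ \Xi a=z\},\qquad F^\star=\Phi(0).\tag{1}$$
Fix holding costs $c\in(0,\infty)^d$. The congestion and regret of a policy are
$$\bar Q=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[c\cdot q(s)]\,ds,\qquad R=F^\star-\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E[F(a(s))]\,ds .$$
The frontier is $q^\star(\varepsilon)=\inf\{\bar Q:R\le\varepsilon\}$.

**Assumption 1.** The set $\Xi A$ contains a ball $\{|z|\le r\}$ with $r>0$.

**Assumption 2.** Some policy reaches $\{q\ge\mathbf 1\}$ from the empty state with positive probability.

The next assumption is needed only in the curved case. Put $\Sigma(a)=\sum_ka_k\xi_k\xi_k^\top$.

**Assumption 3.** All maximizers in (1) at $z=0$ have the same matrix $\Sigma(a)=\Sigma$, and $\Sigma$ is positive definite.

It holds if the optimal fluid plan is unique and the activities it uses span $\mathbb R^d$.

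Fix a supergradient $p$ of $\Phi$ at $0$. Define the loss of an action and the loss of a drift by
$$g(a)=F^\star+p\cdot\Xi a-F(a),\qquad \ell(z)=F^\star+p\cdot z-\Phi(z)=\min_{\Xi a=z}g(a).$$
Both are nonnegative and convex, and $g$ is bounded and lower semicontinuous.

**Proposition 1.** *If $\bar Q<\infty$, then $R=\limsup_{T}T^{-1}\int_0^T\mathbb E[g(a(s))]\,ds$.*

The proof is in Appendix A. The model of [23] is the case $d=1$, with $a=(\lambda,\mu)\in[0,\lambda_{\max}]\times[0,1]$. Our policy class is larger, since it allows idling, memory and randomization.

## 5 Main Results: Efficiency–Reward Trade-Off

We call $\Phi$ **flat** if $\ell=0$ near the origin. We call it **curved of order** $\alpha\ge1$ if
$$\ell_0(z)=\lim_{t\downarrow0}t^{-\alpha}\ell(tz)$$
exists, is finite for every $z$, and is not identically zero. By convexity, the convergence is locally uniform.

**Proposition 2.** *Under Assumption 1, if $A$ and $F$ are globally subanalytic (for instance, semialgebraic), then $\Phi$ is either flat or curved of some order $\alpha\ge 1$.*

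This is also proved in Appendix A.

### 5.1 Curved Value Function

The function $N=\ell_0^{1/\alpha}$ is nonnegative and sublinear. It is therefore the support function of a compact convex set $K\ni0$. Let $\mathsf W=\operatorname{span}K$ be the *workload space*, and let $P$ be the orthogonal projection onto it, so that $N(z)=N(Pz)$. The workload cone, covariance and holding cost are
$$\mathcal C=P\mathbb R_+^d,\qquad\Gamma=P\Sigma P,\qquad h(w)=\min\{c\cdot x:x\ge0,\ Px=w\}.$$

A *pair* consists of a finite measure $\pi\ge0$ and a finite $\mathsf W$-valued measure $J$, both supported in $\mathcal C$. It is *stationary* if
$$\int\nabla\phi\cdot dJ+\frac12\int\Gamma:\nabla^2\phi\,d\pi=0\qquad\text{for all }\phi\in C_c^\infty(\mathsf W).\tag{2}$$
When $J=b\pi$, this is the stationary equation for a diffusion with drift $b$. Test functions need not vanish on $\partial\mathcal C$, so there is no free reflection.

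Let $\rho$ and $j$ be the densities of $\pi$ and $J$ with respect to any dominating measure $\nu$. Define
$$H(\pi)=\int h\,d\pi,\qquad\mathcal E(\pi,J)=\int\frac{N(j)^\alpha}{\rho^{\alpha-1}}\,d\nu ,$$
with $0/0=0$. When $J=b\pi$, the *energy* $\mathcal E$ equals $\int\ell_0(b)\,d\pi$. Finally, set
$$\kappa=\inf\big\{H(\pi)\,\mathcal E(\pi,J)^{1/\alpha}:\ (\pi,J)\text{ stationary},\ \|\pi\|=1,\ H,\mathcal E<\infty\big\}.\tag{3}$$

**Theorem 1.** *Under Assumptions 1–3, if $\Phi$ is curved of order $\alpha$, then $0<\kappa<\infty$ and*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{1/\alpha}q^\star(\varepsilon)=\kappa .$$

The theorem allows $\ell_0$ to vanish on any convex cone other than the whole space. It thus covers degenerate networks, in which a resource is only just binding.

We call the network **balanced** if $\alpha=2$ and, for some $\theta>0$,
$$\ell_0(z)=\tfrac\theta2z^\top\Gamma^{-1}z\qquad\text{on }\mathsf W.$$
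Appendix D shows that single-hop networks with exponential valuations of a common mean are balanced under strict complementarity. Let $\gamma$ be the lowest Dirichlet eigenvalue of
$$-\tfrac\theta2\,\Gamma:\nabla^2+h$$
on the interior of $\mathcal C$, and let $\psi$ be its $L^2$-normalized eigenfunction. A *long-run law* of a policy is a limit point of the time-averaged laws of $q$.

**Theorem 2.** *Under Assumptions 1–3, a balanced network has $\kappa=2(\gamma/3)^{3/2}$. Consider any policies with $R\le\varepsilon$ and $\sqrt\varepsilon\,\bar Q\to\kappa$, and let $\bar q_\varepsilon$ have a long-run law. Then*
$$\sqrt{3\varepsilon/\gamma}\;P\bar q_\varepsilon\Rightarrow\psi^2(w)\,dw,\qquad\sqrt\varepsilon\,\big(c\cdot\bar q_\varepsilon-h(P\bar q_\varepsilon)\big)\Rightarrow0 .$$

### 5.2 Flat Value Function

Let $A_0=\{a\in A:g(a)=0\}$ be the set of lossless actions. Define
$$f_a(v)=\sum_ka_k\big(e^{-v\cdot\xi_k}-1\big),\qquad\Lambda(v)=\min_{a\in A_0}f_a(v).$$
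If $\Lambda(v)>0$, no lossless action makes $e^{-v\cdot q}$ decrease on average. Safety stock is then needed in direction $v$. The cheapest stock that protects all such directions costs
$$\kappa_0=\min\big\{c\cdot x:\ x\ge0,\ \ v\cdot x\ge1\text{ for all }v\in\mathbb R_+^d\setminus\{0\}\text{ with }\Lambda(v)\ge0\big\}.\tag{4}$$

**Assumption 4.** If $v\in\mathbb R_+^d\setminus\{0\}$ and $\Lambda(v)=0$, then $\Lambda(sv)>0$ for all $s>1$.

Appendix D verifies this for flat single-hop networks in which arrivals and services are chosen and rewarded separately.

**Theorem 3.** *Under Assumptions 1 and 2, if $\Phi$ is flat, then $\kappa_0<\infty$ and $q^\star(\varepsilon)\le(\kappa_0+o(1))\log(1/\varepsilon)$. If Assumption 4 also holds, then*
$$\lim_{\varepsilon\downarrow0}\frac{q^\star(\varepsilon)}{\log(1/\varepsilon)}=\kappa_0 .$$

### 5.3 The Input-Queued Switch

Consider $n^2$ queues with unit holding costs. The arrival rates satisfy $\lambda_{ij}\in[0,\bar\lambda]$. Transmission times are exponential, and the service rates form any doubly substochastic matrix.

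**Corollary 1.**

*(a) For the revenue $F=\sum\lambda_{ij}\log(\bar\lambda/\lambda_{ij})$ with $\bar\lambda>e/n$, we have $q^\star(\varepsilon)\sim\kappa_n/\sqrt\varepsilon$ as $\varepsilon\downarrow0$, where*
$$\kappa_n=4(\mathfrak a/3)^{3/2}n^{3/2}+O(n)\approx2.752\,n^{3/2}.$$

*(b) For the throughput $F=\sum\lambda_{ij}$ with $\bar\lambda>1/n$, and for every $n$,*
$$q^\star(\varepsilon)\sim\frac{n\log(1/\varepsilon)}{\log(n\bar\lambda)} .$$

The proof is in Appendix D.

## 6 When $\Phi$ is curved

Throughout this section, $t=\varepsilon^{1/\alpha}$. We use the following standard facts.

- The integrand of $\mathcal E$ is convex, lower semicontinuous and homogeneous of degree one. By Jensen's inequality, $\mathcal E$ is subadditive. It does not increase under image maps or under convolution with a probability measure.
- By Reshetnyak's theorem [1, Theorem 2.38], such a functional is lower semicontinuous under vague convergence of pairs with bounded total variation.
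- Dilating space by $s$ and dividing the flux by $s$ preserves (2). It sends $(H,\mathcal E)$ to $(sH,s^{-\alpha}\mathcal E)$.

Compactness of $A$, lower semicontinuity of $g$ and Assumption 3 also give
$$\Sigma(a)\to\Sigma\quad\text{as}\quad|\Xi a|+g(a)\to0.\tag{5}$$
The bounds $0<\kappa<\infty$ are proved in Appendix C.

### 6.1 Proof of the upper bound of $q^\star$ in Theorem 1

We need three lemmas. The first two, proved in Appendix B, use only Assumption 2 and serve again in Section 7.

**Lemma 1 (Refill).** *For every integer $L\ge1$, there is a control procedure that starts from any state $q$ and ends in a state $q'\ge q+L\mathbf 1$. Its duration and its path of increments have a law that does not depend on $q$. The duration and the maximal displacement have finite exponential moments of some positive order.*

A *two-mode policy* is specified by a level $L\ge D$ and an action $a(q)$ for each $q\ge L\mathbf 1$. All actions are feasible in these states. The policy begins with a refill. It then uses $a(q)$, which we call *normal mode*, until some queue drops below $L$. At that point it refills and returns to normal mode.

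**Lemma 2.** *Let $\Psi\ge0$ have finite mean at the end of the initial refill. Suppose that, for some $\beta,\beta',C_0>0$:*

- *$\mathcal L_{a(q)}\Psi\le\beta(C_0-\Psi)$ on $\{q\ge L\mathbf 1\}$;*
- *$\mathbb E\Psi(q')\le(1-\beta')\Psi(q)$ for a refill from any state $q$ at which normal mode can end.*

*Let $q^{(1)},q^{(2)},\dots$ be the starting states of the later refills. Then*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\beta\int_0^T\Psi(q(s))\mathbb 1_{\rm normal}\,ds+\beta'\sum_{i:\text{ begun by }T}\Psi(q^{(i)})\Big]\le\beta C_0 .$$

The third lemma, proved in Appendix C, converts (3) into a smooth drift on the queue space. Let $\mathcal O=(0,\infty)^d$ and $u(x)=\sum_i(x_i-\log x_i)$.

**Lemma 3.** *For any $M\ge\alpha$ and $\eta>0$, there are a smooth probability density $\rho>0$ and a smooth vector field $b$ on $\mathcal O$ such that:*

1. *$\int(b\cdot\nabla\phi+\frac12\Sigma:\nabla^2\phi)\rho=0$ for all $\phi\in C_c^\infty(\mathcal O)$;*
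2. *$\int\ell_0(b)\rho<1$ and $\int(c\cdot x)\rho<\kappa+\eta$;*
3. *$b=-\frac M2\Sigma\nabla u$ outside a compact subset of $\mathcal O$.*

**The policy.** Fix $\eta$ and take $(\rho,b)$ from Lemma 3, with $M$ chosen below. Let $\mathsf a(z)$ be a maximizer in (1). Use the two-mode policy with
$$a(q)=\mathsf a\big(t\,b(tq)\big).$$
By item 3, $|t\,b(tq)|\le Ct+C'M/L$ on $\{q\ge L\mathbf 1\}$, where $C'$ depends only on $\Sigma$ and $d$. Fix $L\ge2D$ so large that this is at most $r$ for all small $t$.

**Step 1: Drift in normal mode.** Put $x=tq$, $\sigma=\alpha+1$ and $\Psi=e^{\sigma u(x)}$. Since $L\ge2D$, one jump changes each $x_i$, and also $\Psi$, by a bounded factor. Taylor's theorem gives
$$t^{-2}\mathcal L_{a(q)}\Psi\le\Psi\Big[\sigma\,b\cdot\nabla u+C_1\Big(1+\sum_ix_i^{-2}\Big)\Big],$$
where $C_1$ does not depend on $M$, $L$ or $b$.

Outside $[\frac12,2]^d$, the quantity $|\nabla u|^2=\sum_i(1-1/x_i)^2$ is at least a constant times $1+\sum_ix_i^{-2}$. By item 3 and $\Sigma\succ0$, we can therefore fix $M$ so that the bracket is at most $-1$ outside a compact subset of $\mathcal O$. Hence
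$$\mathcal L_{a(q)}\Psi\le t^2(C_0-\Psi).\tag{6}$$

**Step 2: Refills are negligible.** A refill begins with $q\ge\mathbf 1$ and $q_i<L$ for some $i$. It at least doubles $q_i$ and decreases no queue. So, for small $t$,
$$\mathbb E\Psi(q')/\Psi(q)\le2^{-\sigma}\,\mathbb E e^{\sigma t|q'-q|_1}\le\tfrac12 .$$
Lemma 2 applies with $\beta=t^2$ and $\beta'=\frac12$.

At the start of a refill, $\Psi\ge C^{-1}t^{-\sigma}(1+|x|)$. By Lemma 1, the expected integral of $1+|tq(s)|$ over the refill is at most $C(1+|x|)$. Therefore
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(1+|tq(s)|)\,\mathbb 1_{\rm refill}\,ds=O(t^{\sigma+2}).\tag{7}$$
Refills thus contribute $o(\varepsilon)$ to the regret and $o(1)$ to $t\bar Q$.

**Step 3: The limit.** Let $\pi_t$ be any limit point, as $T\to\infty$, of the time-averaged law of $tq$ restricted to normal mode. Its mass is $1-o(1)$, and $\int\Psi\,d\pi_t\le C_0$. So the family $(\pi_t)$ is tight in $\mathcal O$.

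For $\phi\in C_c^\infty(\mathcal O)$, Dynkin's formula and (7) give $\int t^{-2}\mathcal L_{a(q)}\phi\,d\pi_t\to0$. By (5), the integrand converges uniformly to
$$\mathcal A\phi=b\cdot\nabla\phi+\tfrac12\Sigma:\nabla^2\phi .$$
Every limit $\pi$ of $\pi_t$ therefore satisfies $\int\mathcal A\phi\,d\pi=0$.

Echeverría's theorem [12, Theorem 4.9.17] states that such a $\pi$ is the marginal of a stationary solution of the martingale problem for $\mathcal A$. The operator $\mathcal A$ is elliptic with smooth coefficients, and letting $t\to0$ in (6) gives $\mathcal A\Psi\le C_0-\Psi$. Its diffusion never leaves $\mathcal O$ and has a unique invariant law. By item 1, $\pi=\rho\,dx$.

In normal mode, $g(a(q))/\varepsilon=t^{-\alpha}\ell(tb(x))$. This converges locally uniformly to $\ell_0(b(x))$ and is at most $C|b(x)|^\alpha$. Also,
$$|x|+|b(x)|^\alpha\le C\Psi^{\alpha/\sigma},\qquad\alpha/\sigma<1,$$
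which gives uniform integrability. Since $\pi_t$ was an arbitrary limit point, Proposition 1 yields
$$R/\varepsilon\to\int\ell_0(b)\rho<1,\qquad t\bar Q\to\int(c\cdot x)\rho<\kappa+\eta .$$
As $\eta$ is arbitrary, $\limsup t\,q^\star\le\kappa$. ∎

### 6.2 Proof of the lower bound of $q^\star$ in Theorem 1

Take a sequence $\varepsilon\to0$ and policies with $R\le\varepsilon$ and $t\bar Q\to H_0<\infty$. We construct a stationary pair with $H\le H_0$ and $\mathcal E\le1$. This proves $H_0\ge\kappa$.

**Step 1: Averaging over a window.** Choose $T\ge t^{-3}$ so large that, on every horizon longer than $T$, the average of $\mathbb Eg$ is at most $(1+t)\varepsilon$ and the average of $\mathbb E[c\cdot q]$ is at most $\bar Q+1$. Let $S$ be an independent uniform time in $[0,T]$. For $\tau\in(0,1]$, let $\bar a$ be the average action on $[S,S+\tau t^{-2}]$. Put
$$X=tq(S),\qquad X^\tau=tq(S+\tau t^{-2}),\qquad Z=\Xi\bar a/t .$$
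Then
$$X^\tau=X+\tau Z+B,\tag{8}$$
where $B$ is a martingale increment with jumps $O(t)$ and predictable covariation $\tau\Sigma(\bar a)$.

The laws of $X$ and $X^\tau$ differ by $O(t)$ in total variation. Both $\mathbb E[c\cdot X]$ and $\mathbb E[c\cdot X^\tau]$ are at most $H_0+o(1)$. By Jensen's inequality,
$$\mathbb E\,\ell(tZ)\le\mathbb E\,g(\bar a)\le(1+o(1))\,t^\alpha .$$

For fixed $\tau$, (8) shows that $Z$ is bounded in $L^1$. Hence $\Xi\bar a\to0$ and $g(\bar a)\to0$ in probability, and (5) gives $\Sigma(\bar a)\to\Sigma$.

Pass to a subsequence along which $(X,X^\tau,Z,B)$ converges in law for every $\tau\in\{1,\frac12,\frac13,\dots\}$, and keep the same names for the limits. They satisfy (8) and the following.

- $X$ and $X^\tau$ have the same law on $\mathbb R_+^d$. This law does not depend on $\tau$, and $\mathbb E[c\cdot X]\le H_0$.
- $B$ is $\mathcal N(0,\tau\Sigma)$ and independent of $X$, by the martingale central limit theorem.
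- $\mathbb E\,\ell_0(Z)\le1$, by Fatou's lemma.

**Step 2: Building a flux.** Let
$$B'=B\,\mathbb 1\{|B|\le\tau^{1/4}\},\qquad Z'=Z+(B-B')/\tau .$$
Then $X^\tau=X+B'+\tau Z'$ and $\mathbb EZ'=0$. Gaussian tails and Minkowski's inequality give $\mathbb E\,\ell_0(Z')\le1+o(1)$ as $\tau\to0$. For $v\in K$,
$$\mathbb E|v\cdot Z'|=2\,\mathbb E(v\cdot Z')^+\le2\,\mathbb EN(Z').$$
Since $K$ spans $\mathsf W$, it follows that $\mathbb E|PZ'|\le C$ uniformly in $\tau$.

Let $U$ be an independent uniform variable on $[0,1]$, and set $Y=P(X+B'+U\tau Z')$. Define
$$\pi_\tau=\operatorname{Law}(Y),\qquad J_\tau(\cdot)=\mathbb E[PZ';\,Y\in\cdot\,],\qquad\pi=\operatorname{Law}(PX).$$
Then $\|J_\tau\|\le C$, $\pi_\tau\Rightarrow\pi$, and $\mathcal E(\pi_\tau,J_\tau)\le1+o(1)$ by Jensen's inequality. Moreover,
$$Y=P\big((1-U)X+UX^\tau+(1-U)B'\big),$$
so $Y$ lies within $\tau^{1/4}$ of $\mathcal C$.

For $\phi\in C_c^\infty(\mathsf W)$, we have
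$$
\begin{aligned}
\tau\int\nabla\phi\cdot dJ_\tau&=\mathbb E\phi(PX^\tau)-\mathbb E\phi(PX+PB')\\
&=\mathbb E\phi(PX)-\mathbb E\phi(PX+PB')=-\frac\tau2\int\Gamma:\nabla^2\phi\,d\pi+o(\tau).
\end{aligned}
$$
The last step uses that $B'$ is symmetric and independent of $X$.

Let $J$ be a vague limit point of $J_\tau$ as $\tau\to0$. Then $(\pi,J)$ is supported in $\mathcal C$ and satisfies (2). Lower semicontinuity gives $\mathcal E(\pi,J)\le1$. Finally,
$$H(\pi)=\mathbb Eh(PX)\le\mathbb E[c\cdot X]\le H_0.\tag{9}$$
This completes the proof of Theorem 1. ∎

### 6.3 Proof of Theorem 2

We use a theorem of Bogachev and Röckner [8]. Let $\pi$ be a probability measure on a Euclidean space and let $b\in L^2(\pi)$. If $\int(\Delta\phi+b\cdot\nabla\phi)\,d\pi=0$ for all test functions $\phi$, then $\pi$ has a density $\rho$ with $\sqrt\rho\in H^1$, and $\int|\nabla\rho|^2/\rho\le\int|b|^2d\pi$.

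In a balanced network, finite energy forces $J=b\pi$ with $b\in L^2(\pi)$. After a linear change of variables, the theorem gives $\pi=\varphi^2dw$ with $\varphi\in H^1(\mathsf W)$ and
$$\mathcal E(\pi,J)\ge\frac\theta2\int\nabla\varphi^\top\Gamma\nabla\varphi .$$
Since $\varphi$ vanishes outside the convex set $\mathcal C$, it belongs to $H_0^1(\operatorname{int}\mathcal C)$. Conversely, for any such $\varphi$, the pair $(\varphi^2,\varphi\Gamma\nabla\varphi)$ is stationary and attains equality.

The Rayleigh principle now gives $\min(H+\mathcal E)=\gamma$. The ground state is simple, so the minimizing measure is $\psi^2dw$. By dilation,
$$\gamma=\inf_{(\pi,J)}\ \min_{s>0}\big(sH+s^{-2}\mathcal E\big)=3(\kappa/2)^{2/3},$$
which is the stated formula.

For the limit law, run Section 6.2 with $H_0=\kappa$. Choose $T$ so that the law of $q(S)$ is within $t$, in total variation, of the given long-run law. Every subsequential limit then yields a pair with $H\le\kappa$ and $\mathcal E\le1$. By (3), both are equalities.

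Dilation by $\sqrt{3/\gamma}$ produces a pair with $H+\mathcal E=2\gamma/3+\gamma/3=\gamma$. Its measure must be $\psi^2dw$. Equality in (9) gives $c\cdot X=h(PX)$ almost surely. ∎

## 7 When $\Phi$ is flat

Decrease $r$ so that $\ell=0$ on $\{|z|\le r\}$. A lossless action with $\Xi a=rv/|v|$ shows that
$$\Lambda(v)\le-r|v|+C|v|^2\qquad\text{for }|v|\le1.\tag{10}$$
The vectors $v$ in (4) are therefore bounded away from zero, and $\kappa_0<\infty$.

### 7.1 Proof of the upper bound of $q^\star$ in Theorem 3

Let $x$ solve (4), fix $\eta>0$, and put $y=x+\eta\mathbf 1$. Consider the simplex
$$K_0=\{v\ge0:v\cdot y\le1\}.$$
Every nonzero $v\in K_0$ has $v\cdot x<1$, and hence $\Lambda(v)<0$. By (10) and the continuity of $\Lambda$, for all small $\delta>0$,
$$\Lambda<0\ \text{ on }K_\delta\setminus\{0\},\qquad K_\delta=K_0-[0,\delta]\,c .$$
Take $L=D$. Choose $\delta$ so small that the refill of Lemma 1 also satisfies
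$$e^{-L/\max_iy_i}\;\mathbb Ee^{\delta c\cdot(q'-q)}<1.\tag{11}$$

For a smoothing parameter $s\ge1$, define the convex function
$$V(z)=s\log\Big(1+\sum_ie^{-z_i/(sy_i)}\Big)+\delta s\log\big(1+e^{c\cdot z/s}\big).$$
It satisfies $-\nabla V\in K_\delta$, $|\nabla^2V|\le C/s$ and $V(0)\le Cs$. Moreover,
$$V(z)\ge\max_i(-z_i/y_i)^++\delta(c\cdot z)^+\ge c_0|z|\tag{12}$$
for some $c_0>0$. By convexity, $|\nabla V(z)|\ge c_0/2$ whenever $|z|\ge Cs$. In that region, $\Lambda(-\nabla V)\le-2\beta$ for some $\beta>0$ that does not depend on $s$.

**The policy.** For a large level $n$, let $\Psi(q)=e^{V(q-ny)}$. In normal mode, use an action in $A_0$ that minimizes $f_a(-\nabla V(q-ny))$. Taylor's theorem gives
$$\mathcal L_{a(q)}\Psi\le\Psi\,\big(\Lambda(-\nabla V)+C/s\big).$$
Fix $s$ with $C/s\le\beta$. Then $\mathcal L_{a(q)}\Psi\le\beta(C_0-\Psi)$, with $C_0$ independent of $n$.

At the start of a refill, some $q_i<L$, so the sum inside the first logarithm tends to infinity with $n$. The refill lowers the first term of $V$ by at least $L/\max_iy_i-o(1)$. It raises the second by at most $\delta c\cdot(q'-q)$. By (11), Lemma 2 applies for large $n$, with $\beta'$ independent of $n$.

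By (12), $\Psi\ge e^n/C$ at the start of every refill. Refills therefore occur at rate $O(e^{-n})$. Normal mode is lossless, so Proposition 1 gives $R\le Ce^{-n}$.

Again by (12), $(c\cdot(q-ny))^+\le\Psi/\delta$. The expected integral of the left side over a refill is at most $C$ times the starting value of $\Psi$. Lemma 2 then gives $\bar Q\le n\,c\cdot y+C$. Take $n=\log(C/\varepsilon)$, and then let $\eta\downarrow0$. ∎

### 7.2 Proof of the lower bound of $q^\star$ in Theorem 3

Fix $v\ge0$ with $\Lambda(v)>0$, and put $\beta=\Lambda(v)/2$. The compact set $\{a:f_a(v)\le\beta\}$ misses $A_0$, so $g$ is bounded away from zero on it. Hence
$$f_a(v)\ge\beta-Cg(a)\qquad\text{for all }a\in A .$$
Apply Dynkin's formula to $e^{-v\cdot q}\le1$. For every policy,
$$\beta\int_0^T\mathbb Ee^{-v\cdot q(s)}ds\le1+C\int_0^T\mathbb Eg(a(s))\,ds .$$

Suppose $R\le\varepsilon$ and $\bar Q<\infty$. Let $\bar m$ be a limit point of $T^{-1}\int_0^T\mathbb Eq(s)\,ds$. Then $c\cdot\bar m\le\bar Q$, and Jensen's inequality gives
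$$v\cdot\bar m\ge\log(1/\varepsilon)-C_v .$$

Now let $\varepsilon\to0$ along policies with $\bar Q=O(\log(1/\varepsilon))$, and let $x$ be a limit point of $\bar m/\log(1/\varepsilon)$. Then $v\cdot x\ge1$ whenever $v\ge0$ and $\Lambda(v)>0$. Assumption 4 extends this to nonzero $v\geq 0$ with $\Lambda(v)=0$. So $x$ is feasible in (4), and $c\cdot x\ge\kappa_0$. ∎

## 8 Discussion

### 8.1 The Single Queue as a Check

Let $F$ be smooth and strictly concave, with $F'(1)>0>F''(1)$ and $\lambda_{\max}>1$. The operator of Theorem 2 is $-2|F''(1)|\partial^2+w$ on the half-line. This gives
$$\kappa=2\sqrt2\,(\mathfrak a/3)^{3/2}|F''(1)|^{1/2}\approx1.946\,|F''(1)|^{1/2},$$
which lies between the bounds of [23, Theorem 1]. For $F(x)=5x-x^2$ at relative regret $0.13\%$, it predicts a mean queue of about $38$. The numerical optimum reported in [23] is about $40$.

In the non-concave-like case, let $x_1>1$ be the largest point at which $F$ touches the supporting line of its concave envelope at $1$. Then $\Lambda(v)=(e^v-1)(1-x_1e^{-v})$ for $v\ge0$, so $\kappa_0=1/\log x_1$. The two-rate policy of [23] therefore has the optimal leading constant when it uses this contact point.

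### 8.2 Revenue Loss in Large Networks

Multiply all rates and rewards by $n$, and charge the holding cost $c\cdot q$. The least total loss is $\inf_\varepsilon(n\varepsilon+q^\star(\varepsilon))$. Under the hypotheses of Theorem 1 with $\alpha=2$, it equals
$$\big(3(\kappa/2)^{2/3}+o(1)\big)\,n^{1/3}.$$
For balanced networks this is $(\gamma+o(1))n^{1/3}$. It is an exact network form of the cube-root law of [17, 24].

## 9 Conclusion

Under Assumptions 1–4, as they apply to each case, the leading term of the efficiency–reward frontier is determined by local properties of the fluid problem. A curved value function leads to a diffusion confined to the workload cone. A flat one leads to a convex program for safety stocks.

The results assume exponential clocks and give no rate of convergence. We have not treated curved networks whose optimal plans have different covariances. Nor have we found the exact flat constant when the crossing condition fails.

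## Appendix A. Proofs of Propositions 1 and 2

*Proposition 1.* The function $s\mapsto\mathbb E[c\cdot q(s)]$ is nonnegative and Lipschitz, and it has bounded time averages. Hence $\mathbb Eq(T)=O(\sqrt T)$. Since $\mathbb Eq(T)=\int_0^T\mathbb E[\Xi a(s)]\,ds$, the term $p\cdot\Xi a$ in $g$ averages to zero. ∎

*Proposition 2.* Globally subanalytic sets are closed under projections and Boolean operations. A globally subanalytic function of $t>0$ either vanishes near zero or is asymptotic to $Ct^\alpha$ with $C\ne0$ and $\alpha$ rational [11].

Apply this to $t\mapsto\max_{|z|\le t}\ell(z)$. If it vanishes near zero, $\Phi$ is flat. Otherwise it is asymptotic to $Ct^\alpha$, and $\alpha\ge1$ by convexity. For each $z$, the function $\ell(tz)$ is then subanalytic and $O(t^\alpha)$, so $t^{-\alpha}\ell(tz)$ converges. The convergence is locally uniform, so $\max_{|z|\le1}\ell_0=C>0$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

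*Lemma 1.* Assumption 2 provides a path $0=q_0,\dots,q_l\ge\mathbf 1$. It also provides actions $a^j$, feasible at $q_j$, under which the step to $q_{j+1}$ has positive rate.

An *attempt* from $q$ applies $a^0,a^1,\dots$ in turn, one for each jump. It stops when it leaves the translated path $(q+q_j)$ or completes it. Because $a^j$ is feasible at $q_j$, the attempt never leaves $q+\mathbb Z_+^d$. It has at most $l$ jumps, and it ends in $q+\mathbf 1+\mathbb Z_+^d$ with a fixed positive probability.

Repeat attempts, each from the current state, until $L$ of them have been completed. The number of attempts has geometric tails, which gives the exponential moments. ∎

*Lemma 2.* Let $Y(s)=\Psi(q(s))$ in normal mode. During a refill, let $Y(s)$ be the conditional mean of $\Psi$ at the end of that refill. Then $Y$ is a martingale during refills. When refill $i$ begins, $Y$ lies below $\Psi(q^{(i)})$ by at least $\beta'\Psi(q^{(i)})$. Hence
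$$Y(T)+\beta\int_0^T(\Psi-C_0)\mathbb 1_{\rm normal}\,ds+\beta'\sum_{i:\text{ begun by }T}\Psi(q^{(i)})$$
is a local supermartingale, bounded below on bounded intervals. Apply Fatou's lemma, use $Y\ge0$, and divide by $T$. ∎

## Appendix C. The Variational Problem

### C.1 Preliminary facts

The cost $h$ is subadditive and comparable to $|w|$ on $\mathcal C$. By a cut-off argument, (2) extends to all smooth $\phi$ with bounded first and second derivatives. In particular, $\int dJ=0$. Write $\mathcal E_S$ for the energy on a set $S$. Hölder's inequality gives
$$\int_SN(j)\,d\nu\le\pi(S)^{1-1/\alpha}\,\mathcal E_S^{1/\alpha}.\tag{13}$$

**$\kappa$ is finite.** Let $\omega$ be a probability density proportional to $\omega_1^{\lceil\alpha\rceil}$, where $\omega_1\ge0$ is smooth with compact support in $\mathcal C$. Then $(\omega,\frac12\Gamma\nabla\omega)$ is stationary and has finite energy.

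**$\kappa$ is positive.** Fix $v\in K\setminus\{0\}$. By $\int dJ=0$ and (13), $\|v\cdot J\|\le2\mathcal E^{1/\alpha}$. For $s>2\int|v\cdot w|\,d\pi$, take a smooth convex $\chi$ with $\chi''$ bounded, $\chi''=1$ on $[-s,s]$ and $|\chi'|\le2s$. Test (2) with $\chi(v\cdot w)$ and use Markov's inequality to get
$$\tfrac14v^\top\Gamma v\le4s\,\mathcal E^{1/\alpha}.$$
Thus $H\mathcal E^{1/\alpha}$ is bounded away from zero.

**Transport along segments.** Let $f$ be a finite signed measure with compact support. Let $G$ be a Borel map, bounded on that support, with $G_\#f=0$. Define $J_f$ by
$$\int\varphi\cdot dJ_f=\int\!\!\int_0^1\varphi\big(G(x)+s(x-G(x))\big)\cdot(x-G(x))\,ds\,df(x).$$
Then
$$\int\nabla\phi\cdot dJ_f=\int\phi\,df,\qquad\|J_f\|\le\int|x-G(x)|\,d|f|.\tag{14}$$

### C.2 Proof of Lemma 3

By dilation, there is a stationary pair with $\|\pi\|=1$, $\mathcal E<1$ and $H<\kappa+\eta$. Each modification below increases the holding cost and the energy by an arbitrarily small amount, so these strict inequalities are preserved.

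**Step 1: The flux has a small tail.** We claim that
$$|J|(|w|\ge n)=o(n^{-1+1/\alpha})\qquad\text{as }n\to\infty.\tag{15}$$
Let $v$ be an interior point of $K$ relative to $\mathsf W$. Then $N(z)\ge v\cdot z+\delta|z|$ on $\mathsf W$ for some $\delta>0$.

Take a smooth $\chi$ with $0\le\chi'\le1$, where $\chi'=0$ on $[-\frac12,\frac12]$ and $\chi'=1$ outside $[-1,1]$. Test (2) with $n\chi(v\cdot w/n)$. With $S=\{|v\cdot w|\ge n/2\}$, this gives
$$\delta\,|J|(|v\cdot w|\ge n)\le\int_SN(j)\,d\nu+C\pi(S)/n .$$
Here $\pi(S)=O(1/n)$ and $\mathcal E_S\to0$. By (13), the right side is $o(n^{-1+1/\alpha})$. Letting $v$ run through a basis of $\mathsf W$ made of interior points of $K$ proves (15).

**Step 2: Truncation.** Now let $\chi(w)=\chi_0(w/n)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
$$f=\nabla\chi\cdot J+\tfrac12(\Gamma:\nabla^2\chi)\,\pi .$$
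By (2), $\int df=0$, so (14) applies with $G\equiv0$. Set $I=\Gamma\nabla\chi\,\pi+J_f$. Testing (2) with $\chi\phi$ shows that $(\chi\pi,\chi J+I)$ is stationary. The measure $I$ is supported in $\mathcal C\cap\{|w|\le2n\}$, and (15) gives $\|I\|=o(n^{-1+1/\alpha})$.

We add a little mass to carry $I$. Let $\zeta=n^{-1/\alpha}|I|$. Then $\|\zeta\|\to0$ and
$$\mathcal E(\zeta,I)+H(\zeta)\le Cn^{1-1/\alpha}\|I\|\to0 .$$
Fix $\omega$ as in C.1, supported near the origin, and define
$$\pi'=(\chi\pi+2\zeta)*\omega,\qquad J'=(\chi J+I)*\omega+\zeta*\Gamma\nabla\omega .$$
This is a sum of two stationary pairs, and it has compact support in $\mathcal C$. Subadditivity gives
$$\mathcal E(\pi',J')\le\mathcal E(\pi,J)+\mathcal E(\zeta,I)+\|\zeta\|\,\mathcal E(\omega,\Gamma\nabla\omega)=\mathcal E(\pi,J)+o(1).$$
Also $H(\pi')\le H(\pi)+H(\omega)+o(1)$ and $\|\pi'\|\to1$. After normalizing, we may assume that $(\pi,J)$ has compact support.

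**Step 3: Lifting to queue space.** Choose a Borel map $\Delta:\mathcal C\to\mathbb R_+^d$ with $P\Delta(w)=w$ and $c\cdot\Delta(w)=h(w)$. Let $\tilde\omega$ be a smooth probability density with compact support in a small cube $(0,\delta)^d$. Put
$$\tilde\rho=(\Delta_\#\pi)*\tilde\omega,\qquad\tilde J=(\Delta_\#J)*\tilde\omega,\qquad f=\tfrac12\Sigma:\nabla^2\tilde\rho-\operatorname{div}\tilde J .$$
Then $f$ is smooth with compact support in $\mathcal O$. By (2), $\int\phi(Px)f(x)\,dx=0$ for every smooth $\phi$, so $P_\#f=0$.

Apply (14) with $G=\Delta\circ P$. The resulting $J_f$ has compact support in $\mathbb R_+^d$, and $PJ_f=0$. The pair $(\tilde\rho,\tilde J-J_f)$ satisfies (2) on $\mathbb R^d$, with $\Sigma$ in place of $\Gamma$. Since $N=N\circ P$, its energy is at most $\mathcal E(\pi,J)$.

Convolve once more with $\tilde\omega$. This gives a smooth stationary pair $(\rho_1,j_1)$ with compact support in $\mathcal O$. Its holding cost is at most $H(\pi)+2\delta\,c\cdot\mathbf 1$.

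**Step 4: Adding repulsion.** Let $\rho_0\propto e^{-Mu}$ be a probability density on $\mathcal O$, and let $j_0=\frac12\Sigma\nabla\rho_0$. This pair satisfies the equation in item 1. Its holding cost and energy are finite because $M\ge\alpha$. For small $\delta'>0$, set
$$\rho=(1-\delta')\rho_1+\delta'\rho_0,\qquad b=\frac{(1-\delta')j_1+\delta'j_0}{\rho}.$$
Item 1 follows by linearity and item 2 by subadditivity. Item 3 holds outside the supports of $\rho_1$ and $j_1$. ∎

## Appendix D. Single-Hop Networks and the Switch

In a single-hop network, each queue has one arrival activity and one service activity. The arrival rates $\lambda$ lie in a box. The service rates $\mu$ lie in a down-closed polytope $\mathcal S$ with nonempty interior. Assumptions 1 and 2 hold.

### D.1 Exponential valuations are balanced

Unit-mean exponential valuations give the revenue $F=\sum_i\lambda_i\log(\bar\lambda_i/\lambda_i)$. The optimal plan $\lambda^\star=\mu^\star$ is unique, with $0<\lambda_i^\star<\bar\lambda_i$. So Assumption 3 holds with $\Sigma=2\operatorname{diag}(\lambda^\star)$.

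Assume strict complementarity: $p=\nabla F(\lambda^\star)$ is nonzero and lies in the relative interior of the normal cone of $\mathcal S$ at $\lambda^\star$. Let $P$ project onto the span of that cone. With $y=\lambda-\lambda^\star$,
$$g=\big[F^\star+p\cdot y-F(\lambda^\star+y)\big]+p\cdot(\lambda^\star-\mu).$$
The bracket is at least $|y|^2/C$ and equals $\frac12\sum_iy_i^2/\lambda_i^\star+o(|y|^2)$. The last term is at least $|P(\mu-\lambda^\star)|/C$. It vanishes when $\mu-\lambda^\star$ is a small vector in $\ker P$, and all such $\mu$ lie in $\mathcal S$. Hence
$$\ell_0(z)=\min\Big\{\tfrac12\sum_iy_i^2/\lambda_i^\star:Py=Pz\Big\}=(Pz)^\top\Gamma^{-1}Pz .$$
The network is balanced with $\theta=2$.

### D.2 The crossing condition

Suppose that $\Phi$ is flat and that $F$ is a function of $\lambda$ plus a function of $\mu$. Then $A_0$ is a product set.

Suppose Assumption 4 fails at $v$, and let $a\in A_0$ satisfy $f_a(sv)\le0$ for some $s>1$. Since $f_a(0)=0$ and $f_a(v)\ge0$, convexity forces $f_a$ to vanish on the segment $[0,sv]$. So $a$ serves no queue in the support of $v$.

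By flatness, some lossless arrival vector feeds such a queue. Combining it with the service part of $a$ gives $\Lambda(v)<0$, a contradiction.

### D.3 Proof of Corollary 1(a)

Here $\lambda^\star_{ij}=1/n$, and D.1 applies with $\Gamma=\frac2nP$. The workload consists of the row sums $\mathsf r$ and the column sums $\mathsf s$, which have a common total $y$. The cone is $\{\mathsf r,\mathsf s\ge0\}$, and $h=y$.

Let $\tilde{\mathsf r}$ and $\tilde{\mathsf s}$ be the centred vectors. Then $n|w|^2=|\tilde{\mathsf r}|^2+|\tilde{\mathsf s}|^2+y^2/n$, so
$$\gamma=\min\Big\{\tfrac12\big(\mathcal I_{\tilde{\mathsf r}}+\mathcal I_{\tilde{\mathsf s}}+n\,\mathcal I_y\big)+\mathbb Ey\Big\}.$$
The minimum is over laws on the cone, and $\mathcal I$ denotes Fisher information for translations of the indicated coordinates. We use the fact that Fisher information cannot increase under a map that intertwines translations.

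For one nonnegative variable $X$, the minimum of $\frac12\mathcal I(X)+\frac12\mathbb EX$ is the ground energy of $-2\partial^2+x/2$. This equals $\gamma'=2^{-1/3}\mathfrak a$. Let $\zeta\ge0$ be an independent variable with $\mathbb E\zeta=O(\sqrt n)$ and $\mathcal I(\zeta)=O(1/n)$.

*Upper bound.* Let $X,X'\in\mathbb R_+^n$ have independent coordinates drawn from the one-dimensional minimizer. Take $\tilde{\mathsf r}$ and $\tilde{\mathsf s}$ to be their centred versions, and set
$$y=\max\Big(\sum_iX_i,\sum_iX_i'\Big)+\zeta .$$
Then $\mathsf r\ge X$ and $\mathsf s\ge X'$, so this law lies on the cone. We have $\mathcal I_{\tilde{\mathsf r}},\mathcal I_{\tilde{\mathsf s}}\le n\mathcal I(X_1)$ and $\mathcal I_y\le\mathcal I(\zeta)$. Also $\mathbb Ey\le n\mathbb EX_1+O(\sqrt n)$. Hence $\gamma\le2n\gamma'+O(\sqrt n)$.

*Lower bound.* Given any law on the cone, put $X=\mathsf r+\zeta\mathbf 1/n\ge0$. Its total Fisher information is at most $\mathcal I_{\tilde{\mathsf r}}+n\mathcal I(\zeta)$. The separable problem on $\mathbb R_+^n$ has value $n\gamma'$, so
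$$n\gamma'\le\tfrac12\mathcal I_{\tilde{\mathsf r}}+\tfrac12\mathbb Ey+O(\sqrt n).$$
Adding the same inequality for the columns gives $\gamma\ge2n\gamma'-O(\sqrt n)$.

Thus $\gamma=2^{2/3}\mathfrak a\,n+O(\sqrt n)$, and Theorem 2 gives the claim. ∎

### D.4 Proof of Corollary 1(b)

Here $\Phi(z)=n+\sum z_{ij}$ near zero. An action is lossless exactly when $\mu$ is doubly stochastic, and D.2 gives Assumption 4. Put $\vartheta=\log(n\bar\lambda)$.

If $v$ equals $\vartheta$ on one row and zero elsewhere, then $\Lambda(v)=0$. Every feasible $x$ in (4) therefore has row sums at least $1/\vartheta$, and $\kappa_0\ge n/\vartheta$.

It remains to show that $x_{ij}=1/(n\vartheta)$ is feasible. Let $v\ge0$ be nonzero with $\sum v_{ij}<n\vartheta$. Consider an $n_1\times n_2$ submatrix with $n_1+n_2>n$. Then $n_1n_2\ge n(n_1+n_2-n)\ge n$, so the mean of $v$ on it is less than $\vartheta$. By Jensen's inequality, on this submatrix,
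$$\sum\bar\lambda e^{-v_{ij}}>n_1n_2/n\ge n_1+n_2-n .$$
The max-flow min-cut theorem now gives a doubly stochastic $\mu$ with $\mu_{ij}<\bar\lambda e^{-v_{ij}}$ for all $i,j$. Taking $\lambda_{ij}=\bar\lambda$, we get
$$\Lambda(v)\le\sum_{i,j}(e^{v_{ij}}-1)\big(\mu_{ij}-\bar\lambda e^{-v_{ij}}\big)<0 .$$
So $x$ is feasible and $\kappa_0=n/\vartheta$. Theorem 3 completes the proof. ∎
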